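# Experimentation on Endogenous Graphs without Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bipartite experiments in which treatment can create and delete the edges that carry interference. Wang, Bakhitov and Coey estimate the total treatment effect in this setting from a known "anchor" subgraph that treatment cannot remove. We show that no such subgraph needs to be known. An exactly unbiased estimator exists as soon as each unit keeps one unidentified pre-treatment edge. The estimator is minimax optimal up to constants if the treatment probability $p$ is at least $1/2$, or if deletions are rare. For $p<1/2$ and unrestricted deletions, the optimal mean squared error on $n$ units can slow to $n^{-p/(1-p)+o(1)}$. For every $p$, we determine exactly when uniformly consistent estimation is possible. We also prove asymptotic normality under weaker sparsity conditions than before.

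## 1 Introduction

### 1.1 Background

Most methods for experiments with interference take the interference graph as given. On online platforms, treatment often changes that graph. A treated group may gain some members and lose others. The pre-treatment graph is then out of date, while the realized graph is correlated with the assignment.

Wang, Bakhitov and Coey (2024), henceforth WBC, formalize this problem. They assume that every analysis unit has a known edge that is certain to be present under treatment, and use these anchor edges as instruments. Suppose there are $n$ analysis units, of degree at most $d$, and randomization units have degree at most $\Delta$. Their main result (Theorems 1 and 2) gives an unbiased estimator of the total treatment effect (TTE) with variance $\sigma^2=O(d^3\Delta/n)$. It is asymptotically normal if $n\sigma^2$ is bounded away from zero and $d^{10}\Delta^4=o(n)$.

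The anchor assumption requires counterfactual knowledge about specific edges. WBC's simulations show that bias appears when some presumed anchors are deleted.

### 1.2 Our Contributions

We keep WBC's outcome model, edge model and design, and remove the need to know any anchor. Each analysis unit comes with a list of at most $\ell\le d$ candidate neighbors, such as its pre-treatment neighbors. We assume that at least $k\ge1$ of them would be neighbors under treatment. The analyst knows neither $k$ nor which ones they are. We construct an exactly unbiased estimator with the following guarantees.

| | WBC (known anchors) | This paper, $k$ known anchors, any $p$ | This paper, no known anchors, $p\ge1/2$ |
|---|---|---|---|
| Variance bound | $d^3\Delta/n$ | $d^2\Delta/(kn)$ | $d^2\ell\Delta/(k^2n)$ |
| Matching lower bound | none | yes | yes |
| Normality, if $\liminf n\sigma^2>0$ | $d^{10}\Delta^4=o(n)$ | $d^2\Delta^2/k^2=o(n)$ | $d^6\ell^3\Delta^4/k^6=o(n)$ |

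In the last column, $\Delta$ also counts listed edges. The lower bounds apply to all estimators, biased or not. Thus WBC's rate is attainable without knowing a single anchor, and with anchors the optimal rate is smaller by a factor $dk$.

The threshold $p=1/2$ is intrinsic, since the minimax exponent changes there (Theorem 5). Still, for every $p$, uniformly consistent estimation is possible if and only if $d^2\ell\Delta/(k^2n)\to0$. We also give a consistent variance estimator for growing degrees, which answers part of a question left open by WBC.

### 1.3 Related Work

WBC's rates are those that Harshaw et al. (2023) proved for a fixed, known graph. The latter conjectured that the normality condition is not necessary. The same condition is used by Kurennoy (2026). Gao (2024) studies endogenous networks with outcome parameters shared across units, and Yu et al. (2022) handle unknown networks using baseline information. The instrumental variable method of Kuriksha and Hung (2026) and the minimax theory of Kandiros et al. (2026) concern fixed graphs. We know of no earlier work that removes the anchor assumption or finds the minimax rate in WBC's model.

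Several of our ingredients are borrowed. Multiplying a slope estimate by an estimate of the weight of new edges is WBC's idea. Our treatment of the listed edges uses the first-order estimator of Cortez-Rodriguez et al. (2023). The integral in (2) is an instance of Owen's (1972) formula for the Shapley value.

Unbiased estimation of whether a subsampled set is empty goes back to Goodman (1949). It is central to lossy population recovery (Dvir et al. 2012; Moitra and Saks 2013), where Polyanskiy, Suresh and Wu (2017) found a transition at erasure probability $1/2$. Theorem 5 uses their upper bound and adapts their complex-analytic lower bound method to the causal problem.

### 1.4 Outline of the Paper

Sections 2 and 3 give the model. Section 4 presents the estimator and its properties, and Section 5 the minimax results. Section 6 treats unipartite graphs, and Section 7 concludes. Proofs are in the Appendix.

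## 2 Setup

Let $\mathcal A$ be a set of $n$ analysis units and $\mathcal R$ a finite set of randomization units. The assignments $T_r$, $r\in\mathcal R$, are independent Bernoulli($p$) variables, where $p\in(0,1)$ is fixed and $q=1-p$. They are the only source of randomness.

As in WBC, edges are *$r$-driven*: the realized edge is $e_{ar}=E_{ar}(T_r)\in\{0,1\}$ for an unknown function $E_{ar}$. Put $v_{ar}=E_{ar}(1)$, so that $T_re_{ar}=T_rv_{ar}$. Outcomes are

$$y_a=Y_a(\mathbf T)=\alpha_a+\beta_a\sum_rT_re_{ar}w_{ar},$$

with known weights $w_{ar}$ and arbitrary unknown $\alpha_a,\beta_a$. The analyst observes $\mathbf T$, the realized edges and the outcomes. The TTE is

$$\mu=\frac1n\sum_a\big[Y_a(\mathbf 1)-Y_a(\mathbf 0)\big]=\frac1n\sum_a\beta_a\sum_rw_{ar}v_{ar}.\tag{1}$$

Write $R_a=\{r:v_{ar}=1\}$ and $m_a=|R_a|$.

## 3 Models of Edge Survival

Each analysis unit has a known *list* $P_a\subset\mathcal R$, fixed before assignment.

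**Definition 1.** A listed unit $r\in P_a$ is a *survivor* if $v_{ar}=1$, and is *deleted* otherwise. We write $\ell_a=|P_a|$, $N_a=|P_a\cap R_a|$, $D_a=\ell_a-N_a$ and $I_a=P_a\cup R_a$.

A list of anchors has $D_a=0$. For quantitative results we use the following class.

**Definition 2.** Let $1\le k\le\ell\le d$ and $1\le\Delta\le n$. The class $\mathcal C(n,k,\ell,d,\Delta)$ consists of all instances, with any finite $\mathcal R$, such that

- (a) $N_a\ge k$, $\ell_a\le\ell$ and $m_a\le d$ for all $a$;
- (b) each $r$ belongs to at most $\Delta$ of the sets $I_a$;
- (c) $0<|w_{ar}|\le\kappa|w_{as}|$ for all $a$ and all $r,s\in I_a$;
- (d) $|Y_a(\mathbf t)|\le M$ for all $a$ and all assignments $\mathbf t$.

Here $\kappa\ge1$ and $M>0$ are fixed. Unless stated otherwise, $C$ and $c_0$ denote positive constants that depend only on $p,\kappa,M$ and may change between appearances. Define

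$$B_a=\frac{m_a\sqrt{\ell_a}}{N_a},\qquad B=\frac{d\sqrt\ell}{k},\qquad \rho=\frac{\Delta B^2}{n}=\frac{d^2\ell\Delta}{k^2n}.$$

*Remark 1.* Every instance covered by WBC's Theorem 2 lies in such a class. If each unit has at least $k$ anchors, list $k$ of them. Then take $\ell=k$ and, in their notation, $d=d_{\mathcal A}$, $\Delta=d_{\mathcal R}$ and $\kappa=W_h/W_l$.

## 4 A Class of Anchor-Free TTE Estimators

### 4.1 Estimation Strategy

Let $\xi_r=(T_r-p)/(pq)$. Then $y_a\xi_r$ has mean $\beta_aw_{ar}v_{ar}$, so summing over $P_a$ estimates the effect carried by listed edges. The total weight of the unlisted edges is estimated by

$$\widehat W_a=\frac1p\sum_{s\notin P_a}T_se_{as}w_{as}.$$

It remains to estimate the slope. The statistic $y_a\sum_{r\in P_a}\xi_r/w_{ar}$ has mean $N_a\beta_a$, and $N_a$ is unknown. Dividing by an estimate of $N_a$ would introduce bias. Instead, we estimate $1/N_a$ without bias, separately for each $r$ and without using $T_r$. For a fixed number $c_a$, put

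$$\hat v_{as}=c_a+\frac{T_s(e_{as}-c_a)}{p},\qquad G_{ar}=\int_0^1\prod_{s\in P_a\setminus\{r\}}(1-t\hat v_{as})\,dt.\tag{2}$$

Our estimator is

$$\hat\mu=\frac1n\sum_aX_a,\qquad X_a=\sum_{r\in P_a}\xi_rF_{ar},\qquad F_{ar}=y_a\Big(1+\frac{G_{ar}\widehat W_a}{w_{ar}}\Big).\tag{3}$$

Since $\hat v_{as}$ takes at most three values, each unit requires at most three integrals. If the list consists of anchors, the weights are equal and $c_a=1$, then (3) is WBC's estimator with uniform instrument weights.

### 4.2 Using Instruments That May Be Deleted

Unbiasedness requires no bounds on degrees or outcomes. Assumption (a) below makes (3) well defined, and assumption (b) replaces the anchor subgraph.

**Theorem 1.** *In the setting of Section 2, suppose that for every $a$, (a) $w_{ar}\ne0$ for $r\in P_a$, and (b) $N_a\ge1$. Then $\mathbb E\hat\mu=\mu$, for every $p$ and every choice of the $c_a$.*

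The choice of $c_a$ matters for the variance. We consider two regimes.

- **Regime 1 (arbitrary deletions).** $p\ge1/2$, and $c_a=\ell_a^{-1/2}$.
- **Regime 2 (rare deletions).** $p$ is arbitrary, $2qD_a\le pN_a$ for all $a$, and $c_a=1$.

WBC's setting is contained in Regime 2. Write $\sigma^2=\operatorname{Var}(\hat\mu)$.

**Theorem 2.** *Consider instances in $\mathcal C(n,k,\ell,d,\Delta)$ under Regime 1 or Regime 2.*

1. *$\sigma^2\le C\Delta n^{-2}\sum_aB_a^2\le C\rho$.*
2. *If $\Delta^2B^3/(n^2\sigma^3)\to0$, then $(\hat\mu-\mu)/\sigma\to\mathcal N(0,1)$ in distribution. In particular, this holds if $\sigma^2/\rho$ is bounded away from zero and $\Delta/n\to0$.*
3. *In Regime 2, the same limit holds if $d\Delta/(kn\sigma)\to0$. In particular, it holds if $n\sigma^2$ is bounded away from zero and $d^2\Delta^2/(k^2n)\to0$.*

*Remark 2.* For $k=1$, the condition $d^2\Delta^2=o(n)$ in part 3 cannot be relaxed to $O(n)$. Take unit weights, $y_a\equiv1$ and $d\Delta/\sqrt n\to1$. Let $\Delta$ units share a single anchor $r_0$ and have $d-1$ private unlisted edges each. Give every other unit one private anchor and no other edge. Then $n\sigma^2\to2/(pq)$, and $\sqrt n\hat\mu$ converges to the sum of $\xi_{r_0}$ and an independent Gaussian. This limit is not Gaussian.

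### 4.3 Uncertainty Quantification

Define

$$\hat\sigma^2=\frac1{n^2pq}\sum_r\Big(\sum_{a:\,r\in P_a}F_{ar}\Big)^2.$$

This has the form of the randomization variance used by Shi et al. (2024) and by WBC, but it includes the estimated weight of new edges. No null hypothesis is needed for its validity.

**Theorem 3.** *Consider instances in $\mathcal C(n,k,\ell,d,\Delta)$ under Regime 2, and let $\varepsilon=\max_a(1/m_a+D_a/N_a^2)$. Then*

$$\mathbb E(\hat\sigma-\sigma)^2\le C\varepsilon\rho.$$

*Hence, if $\varepsilon\to0$, $\Delta/n\to0$ and $\sigma^2/\rho$ is bounded away from zero, the coverage of $\hat\mu\pm z_{1-\alpha/2}\hat\sigma$ tends to $1-\alpha$.*

With anchors, $\varepsilon\to0$ just says that the minimum degree grows. Remark 4 gives a sufficient condition for $\sigma^2\asymp\rho$.

## 5 Minimax Rates

Let

$$\mathfrak M=\inf_{\tilde\mu}\ \sup_{\mathcal C(n,k,\ell,d,\Delta)}\mathbb E(\tilde\mu-\mu)^2.$$

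The infimum is over all estimators. They may use the data, the lists, the weights and the parameters of the class.

**Theorem 4.** *For every $p$ and all parameters in Definition 2, $\mathfrak M\ge c_0\min\{1,\rho\}$. If $p\ge1/2$, or if $2q(\ell-k)\le pk$, then*

$$\mathfrak M\asymp\min\Big\{1,\frac{d^2\ell\Delta}{k^2n}\Big\}.$$

When $\ell=k$, the lists in our lower bound consist of anchors and all degrees lie in $[d/12,d]$. After rescaling the weights to $1/d$, these instances satisfy WBC's assumptions with $W_l=1/12$ and $W_h=1$. So $\min\{1,d^2\Delta/(kn)\}$ is also the minimax rate in their setting.

The next theorem concerns small treatment probabilities with unrestricted deletions.

**Theorem 5.** *Let $p<1/2$.*

1. *For all parameters, $\mathfrak M\le C\min\{\rho+q^{2k},\ (k^2\rho)^{p/q}\}$.*
2. *If $k=1$, $\ell\ge\log^2n$ and $d\ge2\ell$, then $\mathfrak M\ge n^{-p/q-o(1)}$ as $n\to\infty$.*

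**Corollary 1.** *Fix any $p\in(0,1)$.*

1. *$\mathfrak M\to0$ if and only if $\rho\to0$.*
2. *If $k\ge\log n/(2\log(1/q))$, then $\mathfrak M\asymp\min\{1,\rho\}$.*
3. *If $k=1$, $\ell\ge\log^2n$, $d\ge2\ell$ and $d\Delta=n^{o(1)}$, then $\mathfrak M=n^{-\min\{1,\,p/q\}+o(1)}$.*

*Remark 3.* The survivor assumption cannot be dropped. If $N_a=0$ is allowed and $d\ge\log^2n$, the minimax risk stays bounded away from zero as $n\to\infty$. This is proved at the end of the Appendix.

## 6 Endogenous Unipartite Graphs

Let $\mathcal A=\mathcal R$. Following WBC, set $w_{aa}=0$ and add a direct effect $\gamma_aT_a$ to $y_a$. The TTE then gains the term $n^{-1}\sum_a\gamma_a$. We exclude $a$ from $P_a$ and $R_a$.

**Corollary 2.** *Theorem 1 and parts 1 and 2 of Theorem 2 hold in this model for the estimator $n^{-1}\sum_a(X_a+\xi_ay_a)$.*

## 7 Conclusion

To estimate the TTE on an endogenous graph, it suffices that each unit keeps some listed edge. The cost of not knowing which edges survive is a factor $\ell/k$ in the minimax rate when $p\ge1/2$. For $p<1/2$ it can be a power of $n$.

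Some questions remain. For $p<1/2$, small $k$ and many deletions, we have not found the risk up to constants. Theorem 3 does not give consistent variance estimation for bounded degrees or in Regime 1. Like WBC, we rely on $r$-driven edges and linear responses.

## Appendix: Proofs

### A.1 Preliminaries

For a function $f$ of $\mathbf T$, let $\partial_rf$ be its value with $T_r=1$ minus its value with $T_r=0$. Conditioning on the other coordinates gives $\mathbb E[\xi_rf]=\mathbb E[\partial_rf]$. Applying this twice gives

$$\mathbb E\Big(\sum_r\xi_rf_r\Big)^2=\sum_r\mathbb E[\xi_r^2f_r^2]+\sum_{r\ne s}\mathbb E[\partial_r\partial_s(f_rf_s)].\tag{4}$$

We also use the Efron–Stein inequality, $\operatorname{Var}f\le pq\sum_r\mathbb E(\partial_rf)^2$.

The products $\prod_{r\in U}\sqrt{pq}\,\xi_r$, for $U\subset\mathcal R$, form an orthonormal basis. Write $f[U]$ for the coefficients of $f$. Suppose each $f_a$ depends only on the coordinates in $I_a$, and Definition 2(b) holds. For nonempty $U$, at most $\Delta$ of the $f_a[U]$ are nonzero. Cauchy–Schwarz and Parseval then give

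$$\operatorname{Var}\Big(\sum_af_a\Big)\le\Delta\sum_a\operatorname{Var}f_a.\tag{5}$$

This is the variance drop lemma of Madiman and Barron (2007).

When working with one unit, we drop the index $a$ except in $\ell_a$. Rescaling its weights, and rescaling $\beta$ inversely, leaves $X$ unchanged. Under Definition 2 we may therefore assume $1\le|w_r|\le\kappa$ on $I$. Since $|\beta|\sum_{r\in R}|w_r|\le2M$, we have

$$|\beta|\le2M/m,\qquad|\widehat W|\le\kappa m/p.\tag{6}$$

### A.2 Proof of Theorem 1

Fix a unit and $r\in P$. The variables $G_r$ and $\widehat W$ depend on disjoint sets of coordinates, and neither depends on $T_r$. Also $\partial_ry=\beta w_rv_r$. Hence

$$\mathbb E[\xi_rF_r]=\beta v_r\big(w_r+\mathbb EG_r\,\mathbb E\widehat W\big),\qquad\mathbb E\widehat W=\sum_{s\notin P}w_sv_s.\tag{7}$$

The $\hat v_s$ are independent with means $v_s$. So if $r$ is a survivor,

$$\mathbb EG_r=\int_0^1(1-t)^{N-1}dt=\frac1N.$$

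Summing (7) over the $N\ge1$ survivors gives $\mathbb EX=\beta\sum_rw_rv_r$. Averaging over units gives (1). ∎

### A.3 Proof of Theorem 2

Each $X_a$ depends only on the coordinates in $I_a$. Part 1 follows from (5) and Lemma 1 below. Part 2 follows from Lemma 1 and Lemma 3(i), with $\tau=n\sigma$ and $b=CB$.

For part 3, use Lemma 2. Its weights satisfy $\omega_s\le1/N$ and $\|\omega\|_2^2\le\ell_a/N^2+1/m\le C/N$. Thus Lemma 3(ii) applies with $u=\omega/\|\omega\|_2$ and $b=Cd/k$. ∎

**Lemma 1.** *In either regime, $\|X_a\|_4\le CB_a$.*

*Proof.* Write $X=y\big(\sum_{r\in P}\xi_r+\widehat W\,\Xi\big)$, where $\Xi=\sum_{r\in P}\xi_rG_r/w_r$. We have $\|\sum_{r\in P}\xi_r\|_4\le C\sqrt{\ell_a}$ and $m\ge N$. By (6), it suffices to show $\|\Xi\|_4\le C\sqrt{\ell_a}/N$.

For $t\in[0,1]$ and $z\in\mathbb C$, let

$$Z_s=1-t\hat v_s=1-tv_s-tq(v_s-c)\xi_s,\qquad\Phi_t(z)=\prod_{s\in P}(Z_s+z\xi_s/w_s).$$

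Then $\Xi=\int_0^1\Phi_t'(0)\,dt$. For $0<\eta\le1$, Cauchy's formula, Minkowski's inequality and independence give

$$\|\Phi_t'(0)\|_4\le\frac1\eta\max_{|z|=\eta}\prod_{s\in P}\psi_s^{1/4},\qquad\psi_s=\mathbb E|Z_s+z\xi_s/w_s|^4.$$

Expand the fourth power. The term of first order in $z$ is at most $4\eta|\mathbb E\xi_sZ_s^3|=4\eta|\partial_s(Z_s^3)|$ in absolute value. So, for a constant $C_1$ depending only on $p$,

$$\psi_s\le\mathbb EZ_s^4+C_1\eta t|v_s-c|+C\eta^2.$$

Take $\eta=\eta_0\ell_a^{-1/2}$, with a constant $\eta_0\in(0,1]$ such that $C_1\eta_0\le\min\{1,2q/p\}$.

*Regime 1.* For a survivor, $\hat v_s\in[0,2]$, so $|Z_s|\le1$. Since $q\le p$,

$$\mathbb EZ_s^4\le\mathbb EZ_s^2\le(1-t)^2+t^2(1-c)\le1-t(1-t)-ct.$$

As $C_1\eta\le c$, we get $\psi_s\le\exp(-t(1-t)+C/\ell_a)$. For a deleted unit, $Z_s=1+tqc\,\xi_s$ with $c^2=1/\ell_a$, so $\psi_s\le1+C/\ell_a$.

*Regime 2.* For a survivor, $Z_s=1-t$ and $v_s=c$, so $\psi_s\le\exp(-4t+C/\ell_a)$. For a deleted unit, $0\le Z_s\le1+tq/p$, so $\psi_s\le\exp(6tq/p+C/\ell_a)$. By assumption, $6Dq/p\le3N$.

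In both regimes, $\prod_s\psi_s\le Ce^{-Nt(1-t)}$. Therefore

$$\|\Xi\|_4\le C\sqrt{\ell_a}\int_0^1e^{-Nt(1-t)/4}dt\le C\sqrt{\ell_a}/N.\qquad∎$$

Given nonnegative weights $\omega$, say that $f$ has *$\omega$-size $A$* if, at every assignment and for all $s\ne j$,

$$|f|\le A,\qquad|\partial_sf|\le A\omega_s,\qquad|\partial_s\partial_jf|\le A\omega_s\omega_j.$$

By the product rule for differences, a product of functions of sizes $A$ and $A'$ has size $4AA'$.

**Lemma 2.** *Fix a unit in Regime 2. Let $\omega'_s$ equal $1/m$ on $R$ and $1/N$ on $P\setminus R$. Let $\omega_s$ equal $1/N$ on $P$ and $1/m$ on $R\setminus P$. Both vanish outside $I$. Then each $F_r$ has $\omega'$-size $Cm/N$, and $X$ has $\omega$-size $Cm$.*

*Proof.* The function $G_r$ depends only on deleted coordinates. Its differences of order $i\in\{0,1,2\}$ are bounded by

$$\int_0^1(t/p)^i(1-t)^{N-1}(1+tq/p)^Ddt\le C\int_0^1t^ie^{-Nt/2}dt\le\frac{C}{N^{i+1}}.$$

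So $G_r$ has $\omega'$-size $C/N$. By (6), the affine functions $y$ and $\widehat W$ have $\omega'$-sizes $C$ and $Cm$. This proves the first claim.

For the second, note that $\omega'\le\omega$ and $\ell_a\le CN$. Apply the product rule to $X=\sum_{r\in P}\xi_rF_r$. The terms in which no difference falls on $\xi_r$ have total size at most $C\ell_am/N\le Cm$. A difference $\partial_s$ can fall on $\xi_r$ only if $r=s\in P$. That term contributes at most $Cm/N=Cm\omega_s$ to $|\partial_sX|$, and at most $Cm\omega_s\omega_j$ to $|\partial_s\partial_jX|$. ∎

Part (ii) of the next lemma follows the idea of second-order Poincaré inequalities (Chatterjee 2009).

**Lemma 3.** *Let $X_1,\dots,X_n$ be any functions of $\mathbf T$ such that $X_a$ depends only on the coordinates in $I_a$, where Definition 2(b) holds. Let $S=\sum_aX_a$ and $\tau^2=\operatorname{Var}S$. Then $(S-\mathbb ES)/\tau\to\mathcal N(0,1)$ under either of the following conditions.*

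*(i) $\|X_a\|_4\le b$ for all $a$, and $n\Delta^2b^3/\tau^3\to0$.*

*(ii) $|\partial_rX_a|\le b$ and $|\partial_r\partial_sX_a|\le b\,u_{ar}u_{as}$ everywhere, for nonnegative unit vectors $u_a$ supported on $I_a$, and $\Delta b/\tau\to0$.*

*Proof.* Order $\mathcal R$, and put $h_{ar}=\mathbb E[\partial_rX_a\mid T_j,\,j<r]$ and $h_r=\sum_ah_{ar}$. Then $S-\mathbb ES=\sum_r(T_r-p)h_r$ is a sum of martingale differences with conditional variances $pqh_r^2$. By the theorem of Heyde and Brown (1970), the Kolmogorov distance from such a sum, standardized, to $\mathcal N(0,1)$ is at most

$$C\Big\{\tau^{-4}\Big(\sum_r\mathbb Eh_r^4+\operatorname{Var}\sum_rh_r^2\Big)\Big\}^{1/5}.\tag{8}$$

(i) Let $V_a=\sum_rh_{ar}^2$. Burkholder's inequality and $|T_r-p|\ge\min\{p,q\}$ give $\mathbb EV_a^2\le Cb^4$. Put $A^2=b\tau/\Delta$ and define

$$g_{ar}=h_{ar}\mathbf 1\Big\{\sum_{j\le r}h_{aj}^2\le A^2\Big\},\qquad g_r=\sum_ag_{ar},\qquad S'=\sum_r(T_r-p)g_r.$$

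Each $g_{ar}$ depends only on coordinates in $I_a$ that precede $r$, and it vanishes for $r\notin I_a$. Also $\sum_rg_{ar}^2\le\min\{A^2,V_a\}$. By (5),

$$\operatorname{Var}(S-S')\le\Delta\sum_a\mathbb E\big[V_a\mathbf 1\{V_a>A^2\}\big]\le Cn\Delta b^4/A^2=o(\tau^2).$$

It therefore suffices to apply (8) to $S'$. First,

$$\sum_r\mathbb Eg_r^4\le\Delta^3\sum_{a,r}\mathbb Eg_{ar}^4\le\Delta^3A^2\sum_a\mathbb EV_a.$$

Next let $Q_{aa'}=\sum_rg_{ar}g_{a'r}$, $Q_a=\sum_{a'}Q_{aa'}$ and $Q=\sum_aQ_a=\sum_rg_r^2$. For nonempty $U$, pick $s\in U$ and let $\mathcal A_s=\{a:s\in I_a\}$. The coefficient $Q_{aa'}[U]$ vanishes unless $a$ or $a'$ lies in $\mathcal A_s$. Thus

$$Q[U]=2\sum_{a\in\mathcal A_s}Q_a[U]-\sum_{a,a'\in\mathcal A_s}Q_{aa'}[U].$$

Cauchy–Schwarz and Parseval give

$$\operatorname{Var}Q\le8\Delta\sum_a\mathbb EQ_a^2+2\Delta^2\sum_{a,a'}\mathbb EQ_{aa'}^2.$$

By Cauchy–Schwarz again, at every assignment,

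$$\sum_aQ_a^2\le A^2\sum_a\sum_{r\in I_a}g_r^2\le A^2\Delta^2\sum_aV_a,\qquad\sum_{a,a'}Q_{aa'}^2\le A^2\sum_{a,a'}\sum_{r\in I_a}g_{a'r}^2\le A^2\Delta\sum_aV_a.$$

So both $\sum_r\mathbb Eg_r^4$ and $\operatorname{Var}Q$ are at most $Cn\Delta^3A^2b^2=Cn\Delta^2b^3\tau=o(\tau^4)$.

(ii) Since $|h_r|\le\Delta b$ and $pq\sum_r\mathbb Eh_r^2=\tau^2$, we have $\sum_r\mathbb Eh_r^4\le C\Delta^2b^2\tau^2$.

Let $H=b\sum_au_au_a^\top$. Then $|\partial_sh_r|\le H_{sr}$. Also $\|H\|_{\rm op}\le\Delta b$, because $x^\top Hx\le b\sum_a\sum_{r\in I_a}x_r^2$. If $\mathbf T^s$ is $\mathbf T$ with coordinate $s$ flipped, then

$$|\partial_s(h_r^2)|\le H_{sr}\big(|h_r(\mathbf T)|+|h_r(\mathbf T^s)|\big).$$

The law of $\mathbf T^s$ has density at most $C$ with respect to that of $\mathbf T$. By Efron–Stein,

$$\operatorname{Var}\sum_rh_r^2\le C\,\mathbb E\sum_s\Big(\sum_rH_{sr}|h_r|\Big)^2\le C\Delta^2b^2\tau^2.$$

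Hence (8) tends to zero. ∎

### A.4 Proof of Theorem 3

Let $f_{ar}=F_{ar}-\mathbb EF_{ar}$. Define the linear statistic $\Lambda=n^{-1}\sum_a\sum_{r\in P_a}\xi_r\mathbb EF_{ar}$. Its variance is

$$\sigma_0^2=\frac1{n^2pq}\sum_r\Big(\sum_{a:\,r\in P_a}\mathbb EF_{ar}\Big)^2.$$

In Lemma 2, $\|\omega'\|_2^2=1/m+D/N^2\le\varepsilon$. So Efron–Stein gives $\mathbb Ef_{ar}^2\le C\varepsilon m_a^2/N_a^2$. By the Euclidean triangle inequality and Cauchy–Schwarz,

$$\mathbb E(\hat\sigma-\sigma_0)^2\le\frac{\Delta}{n^2pq}\sum_a\sum_{r\in P_a}\mathbb Ef_{ar}^2\le C\varepsilon\rho.$$

For a single unit, $f_rf_s$ has $\omega'$-size $Cm^2/N^2$. By (4),

$$\mathbb E\Big(\sum_{r\in P}\xi_rf_r\Big)^2\le C\frac{m^2}{N^2}\Big\{\ell_a\varepsilon+\Big(\sum_{r\in P}\omega_r'\Big)^2\Big\}\le C\varepsilon B^2.$$

By (5), $(\sigma-\sigma_0)^2\le\operatorname{Var}(\hat\mu-\Lambda)\le C\varepsilon\rho$. Together these bounds prove the first claim. The second follows from Theorem 2(2) and Slutsky's theorem. ∎

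*Remark 4.* Suppose the weights are positive and the outcomes exceed a positive constant. Suppose also that $(N_a,\ell_a,m_a)=(k,\ell,d)$ for all $a$, and that every listed unit is on at least a constant multiple of $\Delta$ lists. In Regime 2, $G_{ar}\ge0$ and $\mathbb EG_{ar}\ge1/(k+1)$. Hence $\mathbb EF_{ar}\gtrsim d/k$ and $\sigma_0^2\gtrsim\rho$. If $\varepsilon\to0$, it follows that $\sigma^2\asymp\rho$.

### A.5 Proof of Theorem 4

In all lower bounds we scale to $M=1$, use unit weights, and set $E_{ar}(0)=\mathbf 1\{r\in P_a\}$. The realized graph then reveals exactly the products $T_rv_{ar}$.

We use Le Cam's method in the following form. Let $\Pi_\pm$ be priors on instances with the same lists and weights, and let $\mathbb P_\pm$ be the resulting laws of the data. Let $g_+$ be the $\Pi_+$-probability that the instance is in $\mathcal C$ and $\mu\ge\delta_0$. Let $g_-$ be the $\Pi_-$-probability that it is in $\mathcal C$ and $\mu\le0$. Then

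$$\mathfrak M\ge\frac{\delta_0^2}{8}\big(g_++g_--1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{9}$$

Indeed, the test that compares an estimator with $\delta_0/2$ has error probabilities summing to at least $1-\mathrm{TV}$. On the two events just described, a testing error forces an estimation error of at least $\delta_0/2$.

The next lemma builds a random neighborhood in which an intercept depending on the degree hides the slope.

**Lemma 4.** *Let $h\ge1$ and $J\ge4h$ be integers. Draw $v_1,\dots,v_J$ as independent Bernoulli($2h/J$) variables, independent of $\mathbf T$, and condition on $N=\sum_rv_r\in[h,3h]$. Let $K=\sum_rT_rv_r$, $S=\mathbf 1\{N>h\}$ and $\mathcal O=(T_r,T_rv_r)_{r\le J}$. Then $\mathbb ES\ge1/2$. Moreover, there is a function $g$ such that $\Psi=SK-g(N)$ satisfies*

$$|\Psi|\le4h,\qquad\|\Psi\|_6\le C\sqrt h,\qquad\big\|\mathbb E[\Psi\mid\mathcal O]\big\|_2^2\le4h^2/J.$$

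*Proof.* Let $\lambda=2h/(J-2h)\le4h/J\le1$ be the odds of an edge before conditioning. Then

$$\frac{\mathbb P(N=h+1)}{\mathbb P(N=h)}=\frac{\lambda(J-h)}{h+1}\ge1,$$

so $\mathbb ES\ge1/2$. Put $U=N-K$ and $S'=\mathbf 1\{N<3h\}$, and define

$$\Psi=-SU+\lambda q(J-N)S'.$$

This has the required form. It is a difference of two numbers in $[0,4h]$, so $|\Psi|\le4h$.

We have $\lambda(J-N)=2h-\lambda(N-2h)$, and $S\ne S'$ only if $|N-2h|=h$. Hence

$$|\Psi|\le|U-qN|+4|N-2h|.$$

Given $v$, the variable $U$ is Binomial($N,q$). By Chebyshev's inequality, the conditioning event has probability at least $1-2h/(h+1)^2\ge1/2$. A binomial variable with mean at most $3h$ has sixth central moment at most $Ch^3$. This proves the second bound.

Now fix $\mathcal O$ and an untreated $r$. Changing $v_r$ from 0 to 1 is a bijection from the compatible configurations with $v_r=0$ and $S'=1$ to those with $v_r=1$ and $S=1$. It multiplies probabilities by $\lambda$. Summing over untreated $r$ gives

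$$\mathbb E[SU\mid\mathcal O]=\lambda\,\mathbb E[S'\bar U\mid\mathcal O],\qquad\bar U=\#\{r:T_r=v_r=0\}.$$

Therefore $\mathbb E[\Psi\mid\mathcal O]=\lambda\,\mathbb E[S'(q(J-N)-\bar U)\mid\mathcal O]$. Given $v$, the variable $\bar U$ is Binomial($J-N,q$). By Jensen's inequality, the second moment is at most $\lambda^2Jpq\le4h^2/J$. ∎

We now prove the theorem.

*Step 1: the neighborhood of one unit.* We draw two independent parts, indexed by 1 and 2.

- **Listed part.** If $\ell\ge4k$ and $d\ge6k$, use Lemma 4 with $(h,J)=(k,\ell)$. Otherwise use a list of $k$ anchors, with $S_1=1$ and $\Psi_1=K_1-pk$. In this second case $\ell<6k$, so $\mathbb E\Psi_1^2\le6k^2/\ell$.
- **Unlisted part.** If $d\ge6k$, use Lemma 4 with $h=\lfloor d/6\rfloor$ and $J=4d^3$. Otherwise use no unlisted edges, with $S_2=1$ and $\Psi_2=K_2=0$.

In every case the unit has at least $k$ survivors, and its degree $m$ lies in $[d/12,d]$. Put $\Psi=S_2\Psi_1+S_1\Psi_2$. This equals $S_1S_2(K_1+K_2)$ minus a function of $v$. Let $\mathcal O$ collect the assignments and revealed edges of both parts. The parts remain independent given $\mathcal O$. Since $1/d\le k^2/\ell$,

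$$|\Psi|\le2d,\qquad\mathbb E\Psi^6\le Cd^3,\qquad\big\|\mathbb E[\Psi\mid\mathcal O]\big\|_2^2\le Ck^2/\ell.\tag{10}$$

*Step 2: its outcome.* Let $0<\delta\le1$ and $\theta=\delta/(4d)$. Fix a smooth density $f$ supported in $[-1/2,1/2]$. Independently of the neighborhood, choose one of two options with equal probability.

- Set $\beta=0$ and draw $\alpha$ uniformly from $[-1,1]$.
- Draw $\zeta\sim f$ and set $y=\zeta\pm\theta\Psi$ under $\Pi_\pm$.

The second option is a linear response with slope $\pm\theta S_1S_2$. In both options, $|y|\le1$ at every assignment.

Given $\mathcal O$, the outcome has density $\frac14+\frac12\mathbb E[f(y\mp\theta\Psi)\mid\mathcal O]$ on $[-1,1]$. In the Taylor expansion of the difference of these two densities, the even terms cancel. The difference is therefore at most

$$C\theta\,\big|\mathbb E[\Psi\mid\mathcal O]\big|+C\theta^3\,\mathbb E\big[|\Psi|^3\mid\mathcal O\big].$$

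Both densities are at least $1/4$, and $\mathcal O$ has the same law under both priors. By (10), the $\chi^2$ divergence for one unit is at most

$$C\big(\theta^2k^2/\ell+\theta^6d^3\big)\le C\delta^2k^2/(\ell d^2).$$

*Step 3: the population.* Take $\lfloor n/\Delta\rfloor$ independent copies of this construction on disjoint sets of randomization units. Replicate each analysis unit $\Delta$ times, with identical edges and outcomes. These blocks contain at least $n/2$ units. Give each remaining unit zero outcomes and $d$ private neighbors, $k$ of which are listed anchors. All resulting instances lie in $\mathcal C$.

Pinsker's inequality gives $\mathrm{TV}^2\le C\delta^2/\rho$. Choose $\delta^2=c_0\min\{1,\rho\}$ with $c_0$ small enough that $\mathrm{TV}\le1/32$.

Under $\Pi_-$, we always have $\mu\le0$. Under $\Pi_+$, all effects are nonnegative, and each block has effect $\theta m\ge\delta/48$ with probability at least $1/8$. The fraction of such blocks is then at least $1/16$ with probability at least $1/16$. Applying (9) with $\delta_0=\delta/1536$ proves the lower bound.

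Under either extra condition in the theorem, Theorem 2(1) applies to the whole class. Together with the estimator $0$, whose risk is at most $4M^2$, it gives the matching upper bound. ∎

### A.6 Proof of Theorem 5

**Part 1.** For a function $\varphi:\{0,\dots,\ell\}\to\mathbb R$, use estimator (3) with

$$G_r=\frac{p\,\{\varphi(0)-\varphi(K_r+1)\}}{K_r+1},\qquad K_r=\sum_{s\in P\setminus\{r\}}T_se_s.$$

For a survivor $r$, we have $K_r\sim\mathrm{Bin}(N-1,p)$. The identity $\frac N{i+1}\binom{N-1}i=\binom N{i+1}$ gives

$$N\,\mathbb EG_r=\varphi(0)-\mathbb E\varphi(\mathrm{Bin}(N,p)).$$

By (7) and $|\beta\,\mathbb E\widehat W|\le2M$, the absolute bias is at most

$$2M\max_{k\le N\le\ell}\big|\varphi(0)-1-\mathbb E\varphi(\mathrm{Bin}(N,p))\big|.\tag{11}$$

For the variance, apply (4) to $\Xi=\sum_{r\in P}\xi_rG_r/w_r$. Since $G_r$ does not depend on $T_r$, we have $\partial_r\partial_s(G_rG_s)=\partial_sG_r\,\partial_rG_s$. This vanishes unless $r$ and $s$ are both survivors. In that case, let $K'\sim\mathrm{Bin}(N-2,p)$ count the other treated survivors. We use the standard bound $\mathbb E(1+\mathrm{Bin}(j,p))^{-i}\le i!\,\{p(j+1)\}^{-i}$.

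First take $\varphi=\mathbf 1_{\{0\}}$. Then (11) is at most $2Mq^k$. Also $\mathbb EG_r^2\le C/N^2$ and $|\partial_sG_r|\le(K'+1)^{-2}$, so $\mathbb E\Xi^2\le C\ell_a/N^2$. By (5) and (6), the risk is at most $C(\rho+q^{2k})$.

For general $\varphi$, we have $|G_r|\le2\|\varphi\|_\infty$ and $|\partial_sG_r|\le4\|\varphi\|_\infty/(K'+1)$. Hence $\mathbb E\Xi^2\le C\ell\|\varphi\|_\infty^2$, and the variance is at most $Ck^2\rho(1+\|\varphi\|_\infty^2)$.

Polyanskiy, Suresh and Wu (2017, equations (16)–(20) and Proposition 9) prove the following. For $p<1/2$, every $\ell$ and every integer $j\ge1$, there is a $\varphi$ with

$$\max_{0\le N\le\ell}\big|\mathbb E\varphi(\mathrm{Bin}(N,p))-\mathbf 1\{N=0\}\big|+j^{-1/2}\|\varphi\|_\infty\le j^{-p/(2q)}.$$

If $k^2\rho\le1$, take $j=\lfloor1/(k^2\rho)\rfloor$. The squared bias and the variance are then both at most $C(k^2\rho)^{p/q}$. If $k^2\rho>1$, use the estimator $0$.

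**Part 2.** The class grows with $\ell$, $d$ and $\Delta$. We may therefore take $\ell=\lceil\log^2n\rceil$, $d=2\ell$ and $\Delta=1$. Fix $p/q<\gamma<\gamma'<1$. Constants below may depend on $\gamma$ and $\gamma'$.

*Step 1: a polynomial.* Choose $p_1\in(p,1/2)$ with $p_1/q_1<\gamma$, where $q_1=1-p_1$. Let $\mathcal D=\{q_1+p_1z:|z|\le1\}$.

The map $z\mapsto(1+z)/(1-z)$ sends the disc with real diameter $[x,1]$ to the half-plane with real part at least $(1+x)/(1-x)$. For $0<\lambda<1$, consider

$$z\mapsto\exp\Big(-\frac{1+\lambda z}{1-\lambda z}\Big).$$

This function is analytic near the closed unit disc, has modulus less than 1 on that disc, and equals $e^{-1}$ at 0. The disc $\lambda\mathcal D$ lies in the disc with diameter $[x,1]$, where $x=\lambda(q_1-p_1)$. As $\lambda\uparrow1$, we have $(1+x)/(1-x)\to q_1/p_1>1/\gamma$.

Fix $\lambda$ close to 1. A sufficiently long Taylor expansion gives a real polynomial $g$ with $g(0)=e^{-1}$, $|g|\le1$ on the unit disc, and $|g|\le e^{-1/\gamma}$ on $\mathcal D$. Put

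$$j=\lceil(\gamma'/2)\log n\rceil,\qquad f(z)=g(z)^j=\sum_{N=0}^{\nu}f_Nz^N,\qquad t=e^{-j/\gamma}.$$

Then $\nu=O(\log n)$, $|f_N|\le1$, $f_0\asymp n^{-\gamma'/2}$, and $|f|\le t\le n^{-\gamma'/(2\gamma)}$ on $\mathcal D$. In particular $|f(1)|\le t$. Bernstein's inequality for polynomials gives $|f'(1)|\le\nu t/p_1$.

*Step 2: the priors.* Units are independent. Each has a private list of size $\ell$ and a private set of $J$ unlisted randomization units, with $J$ chosen below. Each of these $J$ units belongs to $R_a$ independently with probability $1/J$. Let $N'$ be the number of unlisted neighbors, and $U$ the number of them that are untreated. Draw an independent $U'\sim\mathrm{Poisson}(q)$.

Given $N$, the survivors form a uniform $N$-subset of the list. Let $L$ be the number of treated listed units and $K$ the number of treated survivors. Put $\theta=1/(2\ell)$, and choose the type of the unit as follows.

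- For each $1\le N\le\nu$, with probability $|f_N|/(2\nu)$, use $N$ survivors and set $y=\mp\theta\operatorname{sgn}(f_N)(K+U'-U)$ under $\Pi_\pm$.
- With the remaining probability, which is at least $1/2$, draw $N$ uniformly from $\{1,\dots,\ell\}$. Set $\beta=0$ and draw $\alpha/\theta$ uniformly from the integers in $[-2\ell,2\ell]$.

The first type is a linear response, because $K-U$ is the total number of treated neighbors minus $N'$. With probability $1-o(1)$, all units have $N',U'\le\ell$, and the instance then lies in $\mathcal C$.

The effect of one unit has bounded prior variance. Its prior mean is

$$\mp\frac\theta{2\nu}\sum_{N\ge1}f_N(N+1)=\pm\frac\theta{2\nu}\big(f_0-f(1)-f'(1)\big)=\pm(1+o(1))\frac{\theta f_0}{2\nu}.$$

Since $\gamma'<1$, Chebyshev's inequality shows that $\pm\mu\ge\delta_0:=\theta f_0/(4\nu)$ with probability $1-o(1)$.

*Step 3: reducing the data.* Given the assignments and revealed edges of the unlisted units, $U$ is binomial, with one trial of probability $1/J$ per untreated unit. As $J\to\infty$, the expected total variation distance from this conditional law to Poisson($q$) tends to zero.

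Take $J$ large enough. At a total variation cost of $o(1/n)$ per unit, we may then replace $U'-U$ by a variable independent of everything else, with a symmetric mass function $\pi$ supported in $[-\ell,\ell]$. For example, take the difference of two independent Poisson($q$) variables, set to zero outside that interval.

The unlisted data now carry no information about which prior was used. By symmetry within the list, $(L,K,y)$ is sufficient, and $L\sim\mathrm{Bin}(\ell,p)$ under both priors. Given $L$, the two probabilities of $\{K=i,\ y=\theta x\}$ differ in absolute value by

$$\frac{|\pi(x-i)-\pi(x+i)|}{2\nu}\,|\Gamma(i,L)|,\qquad\Gamma(i,L)=\sum_{N=0}^\nu f_N\,\mathbb P(K=i\mid L,N).\tag{12}$$

Including $N=0$ in this sum is harmless. For $i\ge1$ that term is zero, and for $i=0$ the first factor is zero.

*Step 4: bounding $\Gamma$.* Let $\bar p=L/\ell$ and $\bar q=1-\bar p$. By Hoeffding's inequality, $\bar p\in[p/2,p_1]$ except with probability $o(1/n)$. Assume this holds.

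The hypergeometric probability $\mathbb P(K=i\mid L,N)$ does not depend on the treatment probability, so we may compute it using $\bar p$. It follows that $\mathbb P(\mathrm{Bin}(\ell,\bar p)=L)\,\Gamma(i,L)$ is the coefficient of $z^i\zeta^{L-i}$ in

$$\sum_Nf_N(\bar q+\bar pz)^N\omega^{\ell-N}=\omega^\ell f\Big(\bar q+\bar p\,\frac{z+\bar q(1-\zeta)}{\omega}\Big),\qquad\omega=\bar q+\bar p\zeta.\tag{13}$$

Since $\bar p\le p_1$, we have $|f(\bar q+\bar px)|\le t$ for $|x|\le1$. The maximum principle, applied to the reversed polynomial, gives $|f(\bar q+\bar px)|\le t\max\{1,|x|\}^\nu$ for all complex $x$.

Let $|z|=|\zeta|=1$ and $u=|1-\zeta|$, so that $|\omega|^2=1-\bar p\bar qu^2$. The modulus of (13) is at most

$$t\,|\omega|^{\ell-\nu}(1+u)^\nu\le t\exp\Big(\nu u-\frac{(\ell-\nu)\bar p\bar qu^2}{2}\Big)\le t\exp\Big(\frac{\nu^2}{2(\ell-\nu)\bar p\bar q}\Big)\le Ct.$$

The same bound holds for every coefficient. As $L$ is a mode of $\mathrm{Bin}(\ell,\bar p)$, its probability is at least $1/(\ell+1)$. Hence $|\Gamma(i,L)|\le C\ell t$.

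*Step 5: conclusion.* If $N$ were uniform on $\{0,\dots,\ell\}$, then $K$ given $L$ would be uniform on $\{0,\dots,L\}$. Excluding $N=0$ only increases the probability of each $i\ge1$. So the second type of unit gives conditional probability at least $c_0/\ell^2$ to every cell with $1\le i\le L$ and $|x|\le2\ell$.

These $O(\ell^2)$ cells include all those where (12) is nonzero. The conditional $\chi^2$ divergence for one unit is therefore at most $C\ell^6t^2$. This is $o(1/n)$ because $\gamma'>\gamma$.

Condition on the values of $L$ for all units, apply Pinsker's inequality, and add the errors from Steps 3 and 4. This gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. By (9), $\mathfrak M\ge c_0\delta_0^2=n^{-\gamma'-o(1)}$. Since $\gamma'$ can be taken arbitrarily close to $p/q$, the claim follows. ∎

### A.7 Remaining Proofs

*Proof of Corollary 1.* For $p\ge1/2$, all three claims follow from Theorem 4. Let $p<1/2$.

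In claim 1, necessity follows from Theorem 4. For sufficiency, use the first bound in Theorem 5(1) when $k\ge\rho^{-1/4}$, and the second bound otherwise. Claim 2 follows from Theorems 4 and 5(1), since $q^{2k}\le1/n\le\rho$. Claim 3 follows from the two parts of Theorem 5. ∎

*Proof of Corollary 2.* Equation (7) is unchanged, and $\mathbb E[\xi_ay_a]=\gamma_a$. This gives unbiasedness. Lemma 1 uses the outcome only through $|y_a|\le M$, and $\|\xi_ay_a\|_4\le C\le CB_a$. Each summand depends only on the coordinates in $I_a\cup\{a\}$. So (5) and Lemma 3(i) apply with $\Delta+1\le2\Delta$ in place of $\Delta$. ∎

*Proof of Remark 3.* Modify the priors in Step 2 of the proof of Theorem 5(2). Use no survivors, unlisted edge probability $d/(3J)$, and $U'\sim\mathrm{Poisson}(qd/3)$. Set $y=\pm(U'-U)/d$ for every unit.

Since $d\ge\log^2n$, Chernoff's bound shows that, with probability $1-o(1)$, all units have $N',U'\le d$. The degree and outcome bounds then hold. The effect of a unit is $\pm N'/d$, so $\pm\mu\ge1/4$ with probability $1-o(1)$.

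As in Step 3, when $J\to\infty$ the variable $U'-U$ becomes symmetric and independent of the assignments and revealed edges, in total variation. So $\mathrm{TV}(\mathbb P_+,\mathbb P_-)$ can be made arbitrarily small, and (9) applies with $\delta_0=1/4$. ∎
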